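# Instability of the Minimum Covariance Determinant and Related Scatter Matrix Estimators under Contamination above 1/p

Claude

*Autonomous unpublished manuscript*

The minimum covariance determinant (MCD), S- and MM-estimators of scatter weight every observation by its distance from the estimate itself. We determine how much contamination an estimator of this self-weighted form can bear while remaining stable. At any model with a density in dimension $p\geqslant2$, no self-weighted functional is both bounded and continuous on the $\varepsilon$-contamination neighborhood if $\varepsilon>1/p$, even when its weight function is chosen from the data. If the model has second moments, uniform consistency for a bounded functional also fails, for all estimators with nonincreasing weights that retain a fixed fraction of the sample. An orthogonally equivariant example shows that the constant $1/p$ is exact. At the normal model we measure the instability of those estimators which use the same weights for location and do not break down. For $\varepsilon>3/(p+2)$ there are contaminations, depending on the sample size, under which the condition number falls with limiting probability $1/2$ on each side of a gap of ratio $\exp\{(p-1)\varepsilon/(1-\varepsilon)-3\}$. For fixed $\varepsilon<1/2$ this exponent is asymptotically optimal as $p\to\infty$. For large $p$ and $\varepsilon<1/4$, most of the exponent survives in the one step reweighted 25% breakdown MCD.

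*AMS subject classifications:* 62F35, 62G35, 62H12.

*Key words and phrases:* breakdown point; Fréchet differentiability; minimum covariance determinant estimator; S-estimator; uniform consistency.

## 1. INTRODUCTION

A robust estimator of multivariate scatter is usually judged by its breakdown point and by its precision at the model. The first guarantees that contamination cannot carry the estimate arbitrarily far. The second guarantees that two large clean samples give nearly the same answer. Neither says whether two large *contaminated* samples will agree.

For the minimum covariance determinant (MCD) estimator of Rousseeuw (1985), precision at the model is well understood. After the work of Butler, Davies, and Jhun (1993), the influence function and asymptotic variances of its scatter part were obtained by Croux and Haesbroeck (1999; CH below). They left open whether the MCD functional is Fréchet differentiable. They also pointed to three ways of improving it: a data-driven trimming proportion, the smooth weights of an S-estimator (Davies, 1987), and a reweighting step. Cator and Lopuhaä (2010, 2012) later proved asymptotic normality at general distributions, under uniqueness and nondegeneracy conditions.

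Less is known about whole neighborhoods of the model. For univariate redescending estimators, inconsistency and breakdown of the variance were described by Freedman and Diaconis (1982) and Donoho and Huber (1983). Positive univariate results on uniform asymptotics are due to Davies (1998) and Salibián-Barrera and Zamar (2004). In dimension $p$, the M-functionals based on the Student likelihood are smooth on a large domain (Dudley, Sidenko, and Wang, 2009). They are, however, subject to the breakdown bounds $1/(p+1)$ and $1/p$ for monotone M-estimators (Maronna, 1976; Stahel, 1981; Tyler, 1986; Dümbgen and Tyler, 2005). S-estimators solve equations of the same form (Lopuhaä, 1989) and escape these bounds by redescending. Their uniqueness is known under symmetry and unimodality assumptions (Tatsuoka and Tyler, 2000).

The main result of this paper is that the bound $1/p$ needs no monotonicity: it follows from continuity alone. It holds for every covariance matrix whose weights are a function of its own Mahalanobis distances, however that function is chosen and whichever root of the equations is selected. So neither smoothing the weights nor choosing them from the data makes the MCD stable beyond a contamination of $1/p$. We then give an explicit lower bound for the resulting sampling fluctuations at the normal model, and show that it is asymptotically sharp. That the bias of the MCD grows quickly with $p$ is known from numerical work (e.g., Adrover and Yohai, 2002). Our bound concerns the disagreement between samples from one and the same distribution.

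Section 2 answers the question of Fréchet differentiability for the usual metrics and proves the bound $1/p$ for functionals. Section 3 gives the corresponding result for estimators. The size of the fluctuations is determined in Section 4, and Section 5 treats the reweighted MCD. Section 6 concludes, and the proofs are collected in the Appendix.

## 2. DIFFERENTIABILITY AND CONTINUITY

Throughout, $p\geqslant2$ and $0<\varepsilon<1$. The parameter space is $\Theta=\mathbb R^p\times\mathrm{PD}(p)$, with the Euclidean norm. For $\theta=(m,V)$ write
$$d_\theta^2(x)=(x-m)^tV^{-1}(x-m).$$
The contamination neighborhood of a distribution $F$ is
$$\mathcal N_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H\mid H\text{ a distribution on }\mathbb R^p\},$$
and $\mathcal N^0_\varepsilon(F)$ is the part of it in which $H$ has a density. A functional is *bounded* on a neighborhood if its values lie in a compact subset of $\Theta$, that is, if it does not break down there. The total variation distance is denoted by $\|G-F\|$.

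The MCD with trimming proportion $\alpha$ selects the $h\approx(1-\alpha)n$ observations whose covariance matrix has the smallest determinant. It returns their mean, and their covariance matrix multiplied by a consistency factor $c_\alpha$. At a spherical model it retains a ball $\|x\|^2\leqslant q_\alpha$. At the standard normal distribution $\Phi$,
$$q_\alpha=\chi^2_{p,1-\alpha}\qquad\text{and}\qquad c_\alpha=(1-\alpha)/P(\chi^2_{p+2}\leqslant q_\alpha).$$

Call a scatter functional $\Sigma$ Fréchet differentiable at $F$ in total variation if $\Sigma(G)-\Sigma(F)=\mathcal L(G-F)+o(\|G-F\|)$ for some linear map $\mathcal L$. The following observation is in the spirit of Huber (1981, Section 2.5), with invariance in the place of weak continuity.

**Proposition 1.** *Let $F$ have a density. If a translation invariant scatter functional is Fréchet differentiable at $F$ in total variation, then its influence function at $F$ is uniformly continuous.*

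For a model density $g(\|x\|^2)$ with $g'<0$, Theorem 1 of CH gives the influence function of an off-diagonal element of the MCD. Off the sphere $\|x\|^2=q_\alpha$ it is a nonzero multiple of $x_ix_jI(\|x\|^2\leqslant q_\alpha)$, so it jumps across that sphere. Therefore *the MCD scatter functional, with ties resolved in a translation invariant way, is not Fréchet differentiable at such a model in total variation.* The same follows for every metric bounded by a multiple of total variation, including the Kolmogorov, Prokhorov and bounded Lipschitz metrics. The MCD variances computed by CH do not depend on this property, since Cator and Lopuhaä obtain the asymptotic expansion directly.

A smooth weight function removes the jump. We now turn to an obstacle that it cannot remove.

**Definition 1.** A point $\theta=(m,V)\in\Theta$ is a *self-weighted solution* at $G$ if
$$V=\int w(d^2_\theta(x))\,(x-m)(x-m)^t\,dG(x)\tag{2.1}$$
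for some measurable $w\colon[0,\infty[\,\to[0,\infty[$. A functional is *self-weighted* if its value is such a solution at every $G$ in its domain that has a density.

The function $w$ may depend on $G$ in any way. No equivariance is assumed, and nothing is required of the location $m$. Since constants can be absorbed in $w$, it is enough that the two sides of (2.1) are proportional.

The MCD is self-weighted, because at a distribution with a density it retains an ellipsoid $\{d_\theta^2\leqslant r\}$ of its own solution (Cator and Lopuhaä, 2012, Theorem 3.2). This remains true when $\alpha$ depends on $G$. By their estimating equations, M-functionals and the biweight S- and MM-functionals are also self-weighted (Lopuhaä, 1989; Tatsuoka and Tyler, 2000). So is every fixed point of iterated reweighting.

**Theorem 1.** *Let $F$ be any distribution with a density.*

(a) *If $\varepsilon>1/p$, no self-weighted functional is both bounded and continuous in total variation on $\mathcal N_\varepsilon^0(F)$.*

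(b) *If $\varepsilon<1/p$, there is a self-weighted functional, equivariant under translations and orthogonal maps, which is bounded and weakly continuous on $\mathcal N_\varepsilon(F)$.*

The idea of (a) is to build, for each candidate $\theta$, outliers which lie near one line but have exactly the same distribution of distances $d_\theta$ as the good data. No weight function can tell them apart from the good data, and the classical trace inequality of Maronna (1976) then rules out $\theta$. By Brouwer's theorem, a bounded continuous functional must somewhere take the very value that was ruled out.

*Remark 1.* For $p\geqslant5$, the 25% breakdown biweight S-functional is thus discontinuous at contamination levels below its breakdown point. For $p=30$, a contamination of 3.4% suffices.

*Remark 2.* The example in (b) returns the center and shape of an elliptical distribution, but it is not affine equivariant. The Student M-functionals with $\nu>1$ degrees of freedom are affine equivariant. They are weakly continuous at distributions with a density (Dudley, Sidenko, and Wang, 2009) and have breakdown point $1/(p+\nu)$ there (Dümbgen and Tyler, 2005). Under affine equivariance, the best possible constant therefore lies between $1/(p+1)$ and $1/p$.

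## 3. UNIFORM CONSISTENCY

At a finite sample the distances are typically all different, so that arbitrary weights are a function of them. We therefore restrict the weights.

**Definition 2.** A point $\theta=(m,V)\in\Theta$ is an *ordered solution with coverage $\gamma$* for $x_1,\dots,x_n$ if there are weights $w_i\in[0,1]$ such that

1. $w_i\geqslant w_j$ whenever $d_\theta(x_i)<d_\theta(x_j)$;
2. $\sum_i w_i\geqslant\gamma n$;
3. $V$ is a positive multiple of $\sum_iw_i(x_i-m)(x_i-m)^t$.

The solution is *centered* if in addition $m=\sum_iw_ix_i/\sum_iw_i$.

A sequence of estimators $\hat\theta_n=(\hat m_n,\hat V_n)\in\Theta$, possibly randomized, is called *ordered* if, for some fixed $\gamma>0$, it is such a solution with probability tending to one. Here the sample is i.i.d. from $G$, and the convergence is uniform over $G\in\mathcal N_\varepsilon(F)$. Centered estimators are defined in the same way.

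The MCD is ordered and centered, also with a data-driven $h\geqslant\gamma n$, provided it is nonsingular with probability tending uniformly to one. The same holds for any rule that returns a subset left unchanged by the C-step of Rousseeuw and Van Driessen (1999). This includes FAST-MCD run to convergence, from any starting values.

The biweight S-estimator with breakdown point $\alpha$ solves the equations of Definition 2 with $w_i=(1-d_\theta^2(x_i)/c^2)_+^2$. Its constraint says that the $w_i^{3/2}$ have average $1-\alpha$, so it has coverage $1-\alpha$.

**Theorem 2.** *Let $F$ have a density and finite second moments.*

(a) *Let $\varepsilon>1/p$ and let $\hat\theta_n$ be ordered. For every compact $K\subset\Theta$ there is an $\eta>0$ such that, for all large $n$, some $G_n\in\mathcal N^0_\varepsilon(F)$ satisfies*
$$\inf_{\theta\in K}P_{G_n}\big(\|\hat\theta_n-\theta\|>\eta\big)\geqslant\eta.\tag{3.1}$$

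(b) *Let $\varepsilon<1/p$. The sample version of the functional in Theorem 1(b) is ordered, and converges in probability to that functional uniformly over $\mathcal N_\varepsilon(F)$.*

In (3.1) the centering $\theta$ may be chosen with knowledge of both $n$ and $G_n$, so bias plays no role. Beyond $1/p$, an ordered estimator does not concentrate uniformly around any bounded functional, at any rate.

## 4. SIZE OF THE FLUCTUATIONS

At the normal model the qualitative statement (3.1) can be made explicit. Let
$$\kappa(V)=\log\{\lambda_{\max}(V)/\lambda_{\min}(V)\}$$
be the logarithm of the condition number. An estimator has *bounded shape* if, for some finite $b$,
$$\sup_{G\in\mathcal N_\varepsilon(\Phi)}P_G(\kappa(\hat V_n)>b)\to0.\tag{4.1}$$
The MCD and the biweight S-estimator satisfy (4.1) when $\varepsilon<\alpha\leqslant1/2$. The standard argument is recalled in the Appendix.

**Theorem 3.** *Let $F=\Phi$ and $\varepsilon>3/(p+2)$, and put*
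$$L=\frac{(p-1)\varepsilon}{1-\varepsilon}-3.\tag{4.2}$$
*For every ordered and centered estimator with bounded shape there are distributions $G_n\in\mathcal N_\varepsilon(\Phi)$ and a bounded sequence $a_n\geqslant0$ such that*
$$P_{G_n}\big(\kappa(\hat V_n)<a_n\big)\to\tfrac12\qquad\text{and}\qquad P_{G_n}\big(\kappa(\hat V_n)>a_n+L\big)\to\tfrac12.\tag{4.3}$$
*For ordered estimators with bounded shape and known center $\hat m_n=0$, the same holds for all $\varepsilon>1/p$, with $L=(p\varepsilon-1)/(1-\varepsilon)$.*

Two independent samples from $G_n$ thus give condition numbers differing by a factor of more than $e^L$, with probability at least $1/2-o(1)$. Table I lists some values of this factor.

**TABLE I.** The Factor $e^L$ for $L$ Given by (4.2), Rounded Down (a Dash Means $L\leqslant0$)

| $\varepsilon$ | $p=10$ | $p=20$ | $p=30$ | $p=50$ |
|---|---|---|---|---|
| 0.1 | – | – | 1.2 | 11 |
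| 0.2 | – | 5.7 | 70 | $1.0\times10^4$ |
| 0.3 | 2.3 | 170 | $1.2\times10^4$ | $6.5\times10^7$ |

The leading term of (4.2) cannot be improved, even for affine equivariant estimators.

**Theorem 4.** *For each $\varepsilon<1/2$ there is a constant $C_\varepsilon$ with the following property. For $F=\Phi$ and every $p\geqslant2$, some affine equivariant, ordered and centered estimator with weights in $\{0,1\}$ satisfies (4.1) with*
$$b=\frac{p\varepsilon}{1-\varepsilon}+C_\varepsilon\sqrt{p\log p}.$$

For this estimator (4.3) is impossible with any $L>b$. Hence, for fixed $\varepsilon<1/2$ and $p\to\infty$, the largest gap that can be forced on all ordered and centered estimators with bounded shape is
$$(1+o(1))\,\frac{p\varepsilon}{1-\varepsilon}.$$

*Remark 3.* The distributions $G_n$ depend on the estimator and on $n$. Theorems 2 and 3 deny uniform consistency, and do not assert inconsistency at one fixed distribution. The estimator of Theorem 4 uses $\varepsilon$ as a tuning constant and is not proposed for computation.

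## 5. THE REWEIGHTED MCD

One of the estimators favored by CH is the one step reweighted MCD. Starting from the MCD estimate $\hat\theta_n$, it takes a multiple $\hat V^1_n$ of the covariance matrix of the observations with $d^2_{\hat\theta_n}(x_i)\leqslant q_\delta$, usually with $\delta=0.025$. Its weights come from another estimator, so the preceding theorems do not apply to it directly. Nevertheless, a single step can close only a limited part of the gap. Put
$$\beta=\frac{1-\alpha-\varepsilon}{1-\varepsilon},\qquad\sigma_-=c_\alpha\,\frac{1-\varepsilon}{1-\alpha}\,P\big(\chi^2_{p+1}\leqslant\chi^2_{p-1,\beta}\big),$$
and
$$R=1+\frac{c_\alpha q_\delta}{(p-1)\,P(\chi^2_{p+2}\leqslant\sigma_-q_\delta)}.\tag{5.1}$$

**Theorem 5.** *Let $\varepsilon<\alpha\leqslant1/2$, $h/n\to1-\alpha$ and $0<\delta<1$. Suppose that $L>\log R$, with $L$ given by (4.2). Then there are $G_n\in\mathcal N_\varepsilon(\Phi)$ and $a_n\geqslant0$ such that*
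$$P_{G_n}\big(\kappa(\hat V^1_n)<a_n+\log R\big)\to\tfrac12\qquad\text{and}\qquad P_{G_n}\big(\kappa(\hat V^1_n)>a_n+L\big)\to\tfrac12.$$

For $p=30$, $\alpha=0.25$, $\delta=0.025$ and $\varepsilon=0.2$, formula (5.1) gives $R\approx4$. The two groups of condition numbers are then still separated by a factor of more than 15.

As $p\to\infty$ we have $c_\alpha\to1$, $q_\delta/p\to1$ and $\sigma_-\to1-x$, where $x=\varepsilon/(1-\alpha)$. Cramér's theorem for the chi-squared distribution gives
$$\frac{\log R}{p}\to\frac{-x-\log(1-x)}2\leqslant\frac{x^2}{4(1-x)}.$$
For $\alpha=1/4$ and $\varepsilon<1/4$ the right hand side is at most $\varepsilon/6$. In the limit, reweighting therefore removes at most one sixth of the gap $L$.

## 6. CONCLUSION

The influence function and efficiencies of the MCD describe its behavior at the model. For estimators with ordered weights, no such description holds uniformly under contamination above $1/p$, whatever the breakdown point. At the normal model, the unavoidable fluctuation of the log condition number of centered estimators is asymptotically $p\varepsilon/(1-\varepsilon)$ for $\varepsilon<1/2$. Smooth weights and data-driven trimming leave these bounds intact, and one reweighting step does little for the 25% breakdown MCD in high dimensions.

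The results say nothing against estimators based on projections or depth, which are not self-weighted. We have not treated the boundary case $\varepsilon=1/p$, nor located the affine equivariant threshold within $[1/(p+1),1/p]$.

## 7. APPENDIX

*Proof of Proposition 1.* Differentiability gives $IF(x)=\mathcal L(\Delta_x-F)$, where $\Delta_x$ is the point mass at $x$. Let $F_v$ be the translate of $F$ by $v\neq0$, and put $\tau=\|F_v-F\|+\|v\|$. Since $F$ has a density, $\tau\to0$ as $v\to0$. From $\Sigma(F_v)=\Sigma(F)$ we get $\mathcal L(F_v-F)=o(\tau)$.

The distributions $(1-\tau)F+\tau\Delta_x$ and $(1-\tau)F_v+\tau\Delta_{x+v}$ are translates of each other, and both lie within $2\tau$ of $F$. Subtracting their expansions gives
$$0=(1-\tau)\mathcal L(F_v-F)+\tau\{IF(x+v)-IF(x)\}+o(\tau),$$
uniformly in $x$. It remains to divide by $\tau$. ∎

**Lemma 1.** *Let $F$ have a density and let $\varepsilon>1/p$. There is a family $G_\theta\in\mathcal N_\varepsilon^0(F)$, $\theta\in\Theta$, continuous in total variation, such that $\theta$ is never a self-weighted solution at $G_\theta$.*

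*Proof.* Fix $c$ with $1/(p\varepsilon)<c<1$. Let $U$ be uniform on the part of the unit sphere where $u_1^2\geqslant c$, and independent of $X\sim F$. Define $G_\theta=(1-\varepsilon)F+\varepsilon H_\theta$, where $H_\theta$ is the law of
$$m+d_\theta(X)\,V^{1/2}U.\tag{7.1}$$
By polar coordinates, $d_\theta(X)U$ has a density, and hence so has $H_\theta$.

The image of a fixed density under an invertible affine map depends continuously on the map in $L^1$, as one sees by approximating with continuous functions of compact support. So the law of $V^{-1/2}(X-m)$ is continuous in $\theta$ in total variation. The random map $z\mapsto\|z\|U$ does not increase total variation, so the law of $d_\theta(X)U$ is continuous too. The same two facts and the triangle inequality give the continuity of $H_\theta$.

Suppose that (2.1) holds at $G_\theta$. With $z=V^{-1/2}(x-m)$ it reads
$$I_p=\int w(\|z\|^2)\,zz^t\,dG_\theta.$$
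The length $\|z\|$ has the same law under $F$ as under $H_\theta$. Taking the trace therefore gives $E[w(d_\theta^2(X))d^2_\theta(X)]=p$. In the first diagonal element, keep only the contribution of $H_\theta$. This yields
$$1\geqslant\varepsilon\,E[w(d_\theta^2(X))d^2_\theta(X)]\,E[U_1^2]\geqslant\varepsilon pc>1,$$
a contradiction. ∎

*Proof of Theorem 1(a).* Suppose that $\theta(\cdot)$ is self-weighted and continuous, with values in a compact set $K\subset\Theta$. Since $\Theta$ is convex, we may replace $K$ by its convex hull. The map $\vartheta\mapsto\theta(G_\vartheta)$ is continuous from $K$ to $K$, so it has a fixed point by Brouwer's theorem. This contradicts Lemma 1. ∎

To pass from samples to distributions we use the Wasserstein distance $W_2$, which metrizes weak convergence together with convergence of second moments.

**Lemma 2.** *Let empirical distributions $P_k$ converge in $W_2$ to a distribution $G$ which gives mass zero to points and to boundaries of ellipsoids. Let $\theta_k$ be ordered solutions for $P_k$ with coverage $\gamma$, and let $\theta_k\to\theta=(m,V)\in\Theta$. Then there is a nonincreasing $w\colon[0,\infty[\,\to[0,1]$ such that, along a subsequence,*
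$$\operatorname{ave}_i\,w_i\,g(x_i)\to\int w(d_\theta^2)\,g\,dG\tag{7.2}$$
*for every polynomial $g$ of degree at most two. Moreover, $\int w(d^2_\theta)\,dG\geqslant\gamma$, and $V$ is a positive multiple of $\int w(d_\theta^2)(x-m)(x-m)^tdG$. If the $\theta_k$ are centered, then $\int w(d^2_\theta)(x-m)\,dG=0$.*

*Proof.* For the $k$th sample put $d_i=d_{\theta_k}(x_i)$ and $\bar w_k(s)=\max\{w_i\mid d_i^2\geqslant s\}$, with $\max\emptyset=0$. This function is nonincreasing, and
$$\bar w_k(d_i^2+1/k)\leqslant w_i\leqslant\bar w_k(d_i^2).$$
By Helly's theorem, a subsequence of the $\bar w_k$ converges pointwise to a nonincreasing $w$.

Take $Y_k\sim P_k$ and $Y\sim G$ with $Y_k\to Y$ almost surely and in $L^2$. With probability one, $d^2_\theta(Y)$ is positive and is not among the countably many jumps of $w$. By monotonicity, both $\bar w_k(d^2_{\theta_k}(Y_k))$ and $\bar w_k(d^2_{\theta_k}(Y_k)+1/k)$ then tend to $w(d^2_\theta(Y))$. As $g(Y_k)\to g(Y)$ in $L^1$, we obtain (7.2).

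The other assertions follow by taking limits in Definition 2. The limiting matrix is not zero because $G$ has no atoms. ∎

We shall use the following *selection argument* three times. Suppose that $G_k$ and $G$ are the laws of square integrable vectors $Z_k$ and $Z$ with $E\|Z_k-Z\|^2\to0$. Couple the samples accordingly and apply the law of large numbers. It follows that the empirical distribution of $n_k\to\infty$ observations from $G_k$ tends to $G$ in $W_2$, in probability. Given events whose probabilities stay away from zero, we can therefore select one outcome from each in such a way that $P_k\to G$ in $W_2$. Any other convergence in probability can be made to hold along the selected outcomes as well.

*Proof of Theorem 2(a).* We may take $K$ convex. If the assertion fails, there are $n_k\to\infty$ and $\eta_k\to0$ such that every $G\in\mathcal N_\varepsilon^0(F)$ has a point $\theta_k(G)\in K$ with
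$$P_G(\|\hat\theta_{n_k}-\theta_k(G)\|>\eta_k)<\eta_k.\tag{7.3}$$

Let $\Pi$ be the nearest point projection on $K$. With the family of Lemma 1, define $\Psi_k(\vartheta)=E_{G_\vartheta}[\Pi(\hat\theta_{n_k})]$. This maps $K$ into $K$. It is continuous, because the law of the whole sample is continuous in $\vartheta$ in total variation. Let $\vartheta_k$ be a fixed point. By (7.3),
$$\|\vartheta_k-\theta_k(G_{\vartheta_k})\|\leqslant\eta_k(1+\operatorname{diam}K).$$

Pass to a subsequence with $\vartheta_k\to\vartheta\in K$. Under $G_{\vartheta_k}$, we then have $\hat\theta_{n_k}\to\vartheta$ in probability. Since $F$ has second moments, the vector (7.1) is $L^2$-continuous in $\theta$. The selection argument yields samples with $P_k\to G_\vartheta$, and ordered solutions for them which tend to $\vartheta$. By Lemma 2, $\vartheta$ is a self-weighted solution at $G_\vartheta$, contrary to Lemma 1. ∎

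*Proof of Theorems 1(b) and 2(b).* We combine the spatial median with an M-functional of shape. The convexity argument for the latter is standard; see Dümbgen, Pauly, and Schweizer (2015).

Compactify $\mathbb R^p$ to a closed ball $\bar B$ by adding one point at infinity for each unit vector $u$. For $m\in\mathbb R^p$ and symmetric $A$ with trace zero, put
$$\rho_1(m,x)=\|x-m\|-\|x\|,\qquad\rho_2(m,A,x)=\log\frac{1+(x-m)^te^A(x-m)}{1+\|x-m\|^2}.$$
With the values $-m^tu$ and $\log(u^te^Au)$ at infinity, both functions are jointly continuous in all their arguments. Let $m(G)$ minimize $\int\rho_1(m,x)\,dG$, let $A(G)$ minimize $\int\rho_2(m(G),A,x)\,dG$, and set $\theta(G)=(m(G),e^{-A(G)})$. We study this functional on the weakly compact set $\bar{\mathcal N}$ of all $(1-\varepsilon)F+\varepsilon H$ with $H$ a distribution on $\bar B$.

*Uniqueness.* The first objective is convex. It is strictly convex for $G\in\bar{\mathcal N}$, since $F$ has a density. Any two distinct matrices $e^A$ are joined by a path $Be^{s\Gamma}B^t$, with $\Gamma\neq0$ diagonal of trace zero. Along this path $\rho_2$ equals, up to a constant,
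$$\log\Big(1+\sum_jy_j^2e^{s\Gamma_{jj}}\Big),\qquad y=B^t(x-m).$$
At infinity the term 1 is absent and $y=B^tu$. This expression is convex in $s$, and strictly so for $F$-almost all $x$. Each objective thus has at most one minimizer.

*Existence and continuity.* For any distribution on $\bar B$, both objectives vanish at the origin and are convex along rays from it. For $G\in\bar{\mathcal N}$, the limiting slope of the first along a unit ray is at least $1-2\varepsilon>0$. For $A\neq0$ we have $\rho_2(m,sA,x)/s\to\lambda_{\max}(A)>0$ boundedly, for $F$-almost all $x$. For all $x$,
$$\rho_2(m,sA,x)/s\geqslant\lambda_{\min}(A)\geqslant-(p-1)\lambda_{\max}(A).$$
So the limiting slope of the second objective is at least $(1-p\varepsilon)\lambda_{\max}(A)>0$. By convexity along rays and compactness of the set of directions, each objective exceeds 1 on some sphere around the origin.

Let now arbitrary distributions $Q_k$ on $\bar B$ converge weakly to $G$. The first objective converges uniformly on compact sets. For large $k$ it is positive on its sphere, and by convexity also outside it. Its minimizers therefore exist, lie inside the sphere and converge to $m(G)$. The same reasoning then applies to the second objective. Hence $\theta(Q_k)\to\theta(G)$ for any choice of minimizers. In particular, $\theta(\cdot)$ is weakly continuous on $\bar{\mathcal N}$, and $\theta(\bar{\mathcal N})$ is compact. The stated equivariance follows from uniqueness.

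*Uniform consistency.* Any sequence $G_n\in\mathcal N_\varepsilon(F)$ has, within each subsequence, a further subsequence converging weakly to some $G\in\bar{\mathcal N}$. Along it the empirical distributions converge weakly to $G$ in probability, by Chebyshev's inequality. So $\hat\theta_n$ and $\theta(G_n)$ both tend to $\theta(G)$.

*Weights.* For a distribution on $\mathbb R^p$, the Lagrange equation for the constraint $\det V=1$ says that $V$ is proportional to $\int(1+d_\theta^2)^{-1}(x-m)(x-m)^tdG$. Thus the functional is self-weighted, and the sample weights $w_i=1/(1+d^2_{\hat\theta_n}(x_i))$ decrease with the distance. With probability tending uniformly to one, $\hat\theta_n$ lies in a fixed compact set and a quarter of the sample lies in a fixed ball. The average weight is then bounded away from zero. ∎

We next define the contamination used in Theorems 3 and 5. Write $x=(u,y)\in\mathbb R\times\mathbb R^{p-1}$ and
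$$M=\frac{(p-1)\varepsilon}{1-\varepsilon}=L+3.$$
Let $\xi$ have density $3/(2M)$ for $|s|\leqslant1$, density $1/(M|s|)$ for $1<|s|\leqslant e^{L/2}$, and no other mass. This density is symmetric and unimodal. Direct integration gives
$$E[\xi^2I(\xi^2\leqslant v)]\leqslant v/M\quad\text{for all }v>0,\quad\text{with equality for }1\leqslant v\leqslant e^L.\tag{7.4}$$

Let $D>0$ be independent of $\xi$, with $D^2\sim\chi^2_{p-1}$. For $a\geqslant0$ let $H_a$ be the law of $(e^{a/2}D\xi,0)$, and put $G_a=(1-\varepsilon)\Phi+\varepsilon H_a$. On the first axis, $H_a$ has a symmetric unimodal density. The family $G_a$ is continuous in total variation and in the $L^2$ sense of the selection argument. Each $G_a$ gives mass zero to points and to boundaries of ellipsoids.

In the next two lemmas, $w$ is bounded, nonnegative, nonincreasing and positive near zero. We need one identity. Let $V=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $z_j=x_j/\sqrt{\sigma_j}$. Then
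$$\operatorname{sign}\int w(\|z\|^2)(z_i^2-z_j^2)\,d\Phi(x)=\operatorname{sign}(\sigma_j-\sigma_i).\tag{7.5}$$
To see this, pair $z$ with the point obtained by exchanging $z_i$ and $z_j$. The density at the first point, divided by that at the second, is $\exp\{(\sigma_j-\sigma_i)(z_i^2-z_j^2)/2\}$. Symmetrization arguments of a similar kind underlie the uniqueness theorems of Davies (1987) and Tatsuoka and Tyler (2000).

For $\lambda\geqslant1$ define
$$\Lambda(\lambda,w)=\frac{(p-1)\int w(u^2/\lambda+\|y\|^2)\,u^2\,dG_a}{\int w(u^2/\lambda+\|y\|^2)\,\|y\|^2\,dG_a}.\tag{7.6}$$
By symmetry, $G_a$ weighted by $w(u^2/\lambda+\|y\|^2)$ has mean zero and covariance matrix proportional to $\operatorname{diag}(\Lambda,1,\dots,1)$.

**Lemma 3.** (i) *If $\lambda\geqslant e^a$, then $\Lambda(\lambda,w)>\min(\lambda,e^{a+L})$.*

(ii) *If $\lambda\geqslant1$ and $w=I_{[0,r]}$ with $r>0$, then*
$$1\leqslant\Lambda(\lambda,w)\leqslant\lambda\left\{1+\frac r{(p-1)P(\chi^2_{p+2}\leqslant r)}\right\}.$$

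*Proof.* (i) Only $\Phi$ contributes to the denominator of (7.6). By monotonicity, the denominator is at most $(1-\varepsilon)E[w(D^2)D^2]$.

Put $\lambda'=\min(\lambda,e^{a+L})$. On the event $e^a\xi^2\leqslant\lambda'$ we have $w(e^aD^2\xi^2/\lambda)\geqslant w(D^2)$. By (7.4), the contribution of $H_a$ to the numerator is therefore at least
$$(p-1)\,\varepsilon\,E[w(D^2)D^2]\,\lambda'/M=\lambda'(1-\varepsilon)E[w(D^2)D^2].$$
The contribution of $\Phi$ to the numerator is strictly positive, which proves (i).

(ii) If $u^2>y_1^2$, the weight of a point is at least that of the point with $u$ and $y_1$ exchanged. Hence $\int w\,u^2d\Phi\geqslant\int w\,y_1^2\,d\Phi$, and $\Lambda\geqslant1$.

By (7.5), the contribution of $\Phi$ to the numerator is at most $\lambda$ times the denominator. By (7.4), applied conditionally on $D$, the contribution of $H_a$ is at most $(p-1)\varepsilon\lambda r/M=(1-\varepsilon)\lambda r$. Finally, the denominator is at least
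$$(1-\varepsilon)\int_{\|x\|^2\leqslant r}\|y\|^2d\Phi=(1-\varepsilon)(p-1)P(\chi^2_{p+2}\leqslant r).\qquad∎$$

**Lemma 4.** *Let $\theta=(m,V)$, and let $Q$ be the distribution proportional to $w(d_\theta^2)\,dG_a$. Suppose that $Q$ has mean $m$ and covariance matrix proportional to $V$. Then $m=0$ and $V=\sigma\operatorname{diag}(\lambda,1,\dots,1)$, where $\sigma>0$, $\lambda\geqslant1$ and $\log\lambda\notin[a,a+L]$.*

*Proof.* Partition $m$ and $V$ according to $(u,y)$. Put $\ell(u)=m_2+V_{21}(u-m_1)/V_{11}$ and $S=V_{22}-V_{21}V_{12}/V_{11}$, so that
$$d_\theta^2(x)=(u-m_1)^2/V_{11}+(y-\ell(u))^tS^{-1}(y-\ell(u)).$$
Under $Q$ the residual $v=y-\ell(u)$ has mean zero and is uncorrelated with $u$. Hence
$$\int v^t\ell(u)\,dQ=0.\tag{7.7}$$

On the support of $H_a$ the integrand is $-\|\ell(u)\|^2\leqslant0$. For the normal part, fix $u$ and pair $v$ with $-v$. The two points have the same weight, and the normal density is strictly smaller at the one for which $v^t\ell(u)>0$. The weight is positive on an open set. So the normal part of (7.7) is strictly negative unless $\ell\equiv0$. We conclude that $m_2=0$ and $V_{21}=0$.

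Next, $\int(u-m_1)m_1\,dQ=0$. Fix $y$ and pair $u=m_1+s$ with $u=m_1-s$, which again have the same weight. The contribution of $H_a$ is nonpositive, by symmetry and unimodality. That of $\Phi$ is strictly negative if $m_1\neq0$. Thus $m=0$.

Since $G_a$ is invariant under rotations of $y$, we may assume $V=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Then $\int(z_i^2-z_j^2)\,dQ=0$ for all $i,j$. For $j\geqslant2$ the contribution of $H_a$ is nonnegative, so (7.5) gives $\sigma_j\leqslant\sigma_i$ for every $i$. Hence $\sigma_2=\dots=\sigma_p=\sigma$, and $\lambda=\sigma_1/\sigma\geqslant1$.

The hypothesis now says that $\lambda=\Lambda(\lambda,w(\cdot/\sigma))$. By Lemma 3(i) this is impossible for $e^a\leqslant\lambda\leqslant e^{a+L}$. ∎

*Proof of Theorem 3.* Write $\hat\kappa_n=\kappa(\hat V_n)$ and take $b$ from (4.1). We first show that
$$\sup_{0\leqslant a\leqslant b}P_{G_a}(a\leqslant\hat\kappa_n\leqslant a+L)\to0.\tag{7.8}$$
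Otherwise the selection argument gives $a_k\to a$, samples with $P_k\to G_a$, and centered ordered solutions $(m_k,V_k)$ with $a_k\leqslant\kappa(V_k)\leqslant a_k+L$. Rescaling $V_k$ does not affect Definition 2, so assume $\lambda_{\min}(V_k)=1$. Also, $\|m_k\|\leqslant\gamma^{-1}\int\|x\|\,dP_k$ is bounded. A subsequence thus converges to some $(m,V)\in\Theta$ with $a\leqslant\kappa(V)\leqslant a+L$. This contradicts Lemmas 2 and 4.

Put $f(s)=\min(1,\max(0,s/L))$ and $g_n(a)=E_{G_a}[f(\hat\kappa_n-a)]$. Each $g_n$ is continuous, because $f$ is bounded and Lipschitz and $G_a$ is continuous in total variation. Since $\hat\kappa_n\geqslant0$, (7.8) gives $g_n(0)\to1$, while (4.1) gives $g_n(b)\to0$. For large $n$ there is therefore an $a_n\in[0,b]$ with $g_n(a_n)=1/2$. With $G_n=G_{a_n}$, assertion (4.3) follows from (7.8).

For a known center take $L=M-1$. In the law of $\xi$, replace the uniform part by atoms of mass $1/(2M)$ at $\pm1$. Then (7.4) still holds, and $D\xi$ still has a density. In Lemma 4 we now have $m=0$, and $V$ is proportional to the second moment matrix of $Q$. Equation (7.7) remains true, because $\ell$ is linear and $\int vu\,dQ=0$. The step showing $m_1=0$, which is the only one that uses unimodality, is not needed. The rest is unchanged. ∎

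*Verification of (4.1) for the MCD and S-estimators.* Fix $\alpha'$ with $\varepsilon<\alpha'<\alpha\leqslant1/2$. By the uniform law of large numbers for balls and slabs, two statements hold with probability tending to one uniformly over $\mathcal N_\varepsilon(\Phi)$. A fixed ball contains a fraction at least $1-\alpha'$ of the sample, and no slab of a fixed width $\omega>0$ contains a fraction above $\alpha'$.

The first statement bounds the minimal determinant of both estimators from above. The second bounds their smallest eigenvalue from below. Indeed, at least $h-\alpha'n$ points of any $h$-subset lie at distance at least $\omega/2$ from any given hyperplane, and $1-\alpha-\alpha'>0$. Likewise, the ellipsoid on which the S-estimator has positive weights contains a fraction at least $1-\alpha>\alpha'$ of the sample, so it lies in no slab of width $\omega$. The two bounds together bound the condition number. ∎

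*Proof of Theorem 4.* Put $\delta=p^{-1/2}$ and $\gamma_0=(1-\varepsilon)(1-\delta)$. Call a subset of the sample *admissible* if it has at least $\gamma_0n/2$ elements and a nonsingular covariance matrix, and if, in the distance defined by its own mean and covariance matrix, no outside point is closer than an inside point. The mean and covariance matrix of an admissible subset form a centered ordered solution.

We first construct an admissible subset with small condition number. The subset is grown as in the forward search of Hadi (1992). Its determinant is controlled by a telescoping argument familiar from Lai and Wei (1982).

Let $S_0$ consist of the observations that were drawn from $\Phi$ and satisfy $\|x\|^2\leqslant q_\delta$. Its law does not depend on the contamination. In probability, $|S_0|/n\to\gamma_0$, the mean of $S_0$ tends to zero, and its covariance matrix tends to $I_p/c_\delta$.

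For a subset $S$, let $\theta_S$ be its mean and covariance matrix (with divisor $|S|$), and let $W_S$ be its matrix of centered sums of squares and products. Put $\tilde x=(1,x^t)^t$ and $A_S=\sum_{i\in S}\tilde x_i\tilde x_i^t$. Then
$$\tilde x^tA_S^{-1}\tilde x=\frac{1+d^2_{\theta_S}(x)}{|S|},\qquad\det A_S=|S|\det W_S.\tag{7.9}$$
Let $\zeta=\max_{i\in S_0}\tilde x_i^tA_{S_0}^{-1}\tilde x_i$. By (7.9), $n\zeta\leqslant(1+c_\delta q_\delta)/\gamma_0+o_P(1)$.

Starting from $S=S_0$, add one at a time any observation with $\tilde x_i^tA_S^{-1}\tilde x_i\leqslant\zeta$, until none is left. Each addition increases $A_S$ in the positive semidefinite order, so the points already included keep satisfying the inequality. The final set is thus $S=\{i\mid\tilde x_i^tA_S^{-1}\tilde x_i\leqslant\zeta\}$. By (7.9) it is admissible with probability tending to one.

Each addition multiplies $\det A_S$ by at most $1+\zeta$. Hence
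$$\det W_S\leqslant e^{(n-|S_0|)\zeta}\det W_{S_0}.$$
Since $W_S-W_{S_0}$ is positive semidefinite, all eigenvalues of $W_{S_0}^{-1}W_S$ lie between 1 and $e^{(n-|S_0|)\zeta}$. As $\kappa(W_{S_0})\to0$ in probability,
$$\kappa(W_S)\leqslant\frac{1-\gamma_0}{\gamma_0}\,(1+c_\delta q_\delta)+o_P(1),\tag{7.10}$$
uniformly over $\mathcal N_\varepsilon(\Phi)$.

The inequality $P(\chi_p^2\geqslant p+2\sqrt{ps}+2s)\leqslant e^{-s}$ (Laurent and Massart, 2000) gives $q_\delta\leqslant p+O(\sqrt{p\log p})$. By the Cauchy–Schwarz inequality,
$$p(1-\delta)/c_\delta=E[\chi_p^2\,I(\chi^2_p\leqslant q_\delta)]\geqslant p(1-\delta)-\sqrt{2p},$$
so $c_\delta\leqslant1+O(p^{-1/2})$. Also, $(1-\gamma_0)/\gamma_0=\varepsilon/(1-\varepsilon)+O(p^{-1/2})$. The constant in (7.10) is therefore at most $p\varepsilon/(1-\varepsilon)+O(\sqrt{p\log p})$.

It remains to select a subset equivariantly and without knowing $S_0$. We use a projection criterion of the type introduced by Maronna, Stahel, and Yohai (1992). Let $s(v)$ be the length of the shortest interval containing at least half of the $v^tx_i$. Choose $s_1,s_2>0$, depending only on $\varepsilon$, such that for a standard normal variable $Z$,
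$$\varepsilon+(1-\varepsilon)P(|Z|\leqslant s_1/2)<\tfrac12<(1-\varepsilon)P(|Z|\leqslant s_2/2).$$
By the uniform law of large numbers for slabs, $s_1\leqslant s(v)\leqslant s_2$ for all unit vectors $v$, with probability tending uniformly to one. On this event the affine invariant criterion
$$\kappa^*(V)=\log\sup_{v\neq0}\frac{v^tVv}{s^2(v)}-\log\inf_{v\neq0}\frac{v^tVv}{s^2(v)}$$
differs from $\kappa(V)$ by at most $2\log(s_2/s_1)$.

Let $\hat\theta_n$ be the mean and covariance matrix of an admissible subset minimizing $\kappa^*$. Ties are resolved by a fixed order on index sets, and the whole sample is used if the criterion is undefined. This estimator is affine equivariant, ordered and centered. With probability tending uniformly to one, $\kappa(\hat V_n)\leqslant\kappa(W_S)+4\log(s_2/s_1)$. Together with (7.10), this proves the theorem. ∎

*Proof of Theorem 5.* Take $a_n$ and $G_n=G_{a_n}$ from the proof of Theorem 3, applied to the MCD. Write $\hat\kappa_n^1=\kappa(\hat V_n^1)$, with the value $\infty$ if the matrix is singular or undefined. In view of (4.3) and $L>\log R$, it suffices to show that the events
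$$\{\hat\kappa_n<a_n,\ \hat\kappa^1_n\geqslant a_n+\log R\}\qquad\text{and}\qquad\{\hat\kappa_n>a_n+L,\ \hat\kappa_n^1\leqslant a_n+L\}\tag{7.11}$$
have probabilities tending to zero.

Suppose that one of them does not. Along a subsequence, select samples in that event with $a_n\to a$, $P_n\to G_a$ and $\hat\kappa_n\leqslant b$. As in the proof of (7.8), Lemmas 2 and 4 apply to the rescaled solutions. By (7.2), a subsequence of the MCD estimates themselves converges to $(0,\sigma\operatorname{diag}(\lambda,1,\dots,1))$, where $\lambda\geqslant1$, $\log\lambda\notin[a,a+L]$ and
$$\sigma=c_\alpha\,\frac{1-\varepsilon}{1-\alpha}\int w\,y_1^2\,d\Phi.$$
Here $w$ is a nonincreasing function of $u^2/\lambda+\|y\|^2$, with values in $[0,1]$ and $\int w\,dG_a=1-\alpha$. Consequently,
$$\beta\leqslant\int w\,d\Phi\leqslant\frac{1-\alpha}{1-\varepsilon}.$$

Since $w$ is nonincreasing in $y_1^2$, we have $\int w\,y_1^2\,d\Phi\leqslant\int w\,d\Phi$, so $\sigma\leqslant c_\alpha$. Among all functions with values in $[0,1]$ and integral at least $\beta$, the integral against $\|y\|^2$ is smallest for the indicator of $\{\|y\|^2\leqslant\chi^2_{p-1,\beta}\}$. Hence
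$$\int w\,y_1^2\,d\Phi=\frac1{p-1}\int w\,\|y\|^2d\Phi\geqslant P(\chi^2_{p+1}\leqslant\chi^2_{p-1,\beta}),$$
so $\sigma\geqslant\sigma_-$.

The ellipsoids used for reweighting converge to $\{u^2/\lambda+\|y\|^2\leqslant r\}$ with $r=\sigma q_\delta$, and its boundary is $G_a$-null. Therefore $\hat\kappa_n^1\to\log\Lambda(\lambda,I_{[0,r]})$.

For the first event in (7.11) we have $\log\lambda<a$. Lemma 3(ii) and $\sigma_-\leqslant\sigma\leqslant c_\alpha$ then give $\log\Lambda\leqslant\log\lambda+\log R<a+\log R$. For the second event we have $\log\lambda>a+L$, and Lemma 3(i) gives $\log\Lambda>a+L$. Either conclusion contradicts the choice of the samples. ∎
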